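# Failure of the oscillation rule for moving asymptotes on linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The method of moving asymptotes (MMA) usually pulls in the asymptotes of a variable by a factor $t$ whenever that variable changes direction. Zillober's line search version SCP was proved convergent for continuous choices of the asymptotes, but was run with this discontinuous rule. We show that for $0.3\le t<1$, if the distance of the asymptotes is not bounded below, both methods converge to non-stationary points for an open set of problems and starting points. This set contains linear programs with four constraints. With a lower bound $\mu$ and the customary factors 0.7 and 1.2, MMA needs $\Theta(1/\mu)$ iterations to halve the optimality gap of one fixed linear program. For $t=0.7$, move limit 0.9 and sufficiently close initial asymptotes, two constraints suffice for the failure of MMA. With one constraint, a Slater point and a strictly convex objective approximation, MMA solves every linear program from any feasible start.

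## 1 Introduction

The method of moving asymptotes of Svanberg (1987) treats the problem

$$\min_{\mathbf x\in X} f(\mathbf x)\quad\text{s.t.}\quad h_j(\mathbf x)\le 0,\quad j=1\dots M, \tag{1}$$

where $X\subset\mathbb R^n$ is a compact box and all functions are continuously differentiable. It solves convex separable subproblems whose curvature is governed by two asymptotes per variable. The standard rule reads a change of direction as overshooting and answers it by moving the asymptotes closer.

Zillober (1993) added a line search and proved global convergence of the resulting method SCP for continuous choices of the asymptotes. His computations use the standard rule, which is not continuous, and he reports that discontinuous strategies converged in his tests as well. This suggests a question. **Can the rule produce the very oscillation which it is meant to damp, and so stop the method in a way that the line search does not notice?**

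It can, even on a linear program. The approximation of a linear constraint is too cautious, so a step leaves some slack unused. After a contraction this slack is large compared with the new step, and another constraint becomes the bottleneck. The multipliers change, every variable turns round, and the rule contracts again. All iterates are feasible and improve the objective, but the step lengths are summable.

Section 2 fixes the methods and discusses earlier work. In Section 3 we prove the failure of MMA and SCP for all contraction factors in $[0.3,1[$. Section 4 shows that, for the factors 0.7 and 1.2, the asymptotes can remain pinned near a prescribed minimum distance. Section 5 treats linear programs with one and two constraints. Bounds on the variables are never included when we count constraints.

## 2 MMA, SCP and the oscillation rule

We write $\Delta_i^+=U_i-x_i>0$ and $\Delta_i^-=x_i-L_i>0$ for the distances between the current point $\mathbf x$ and the asymptotes $U_i,L_i$.

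*Definition 2.1.* For $g\in\{f,h_1,\dots,h_M\}$ and $g_i=\partial g/\partial x_i(\mathbf x)$ let

$$\tilde g(\mathbf x+\mathbf d)=g(\mathbf x)+\sum_i\big[g_id_i+(|g_i|+\epsilon_g)\,q_i(d_i)\big],\qquad
q_i(d)=\begin{cases}d^2/(\Delta_i^+-d),&g_i\ge0,\\ d^2/(\Delta_i^-+d),&g_i<0.\end{cases}$$

Here $\epsilon_f=\epsilon\ge0$, and $\epsilon_g=0$ for the constraints. The subproblem is to minimize $\tilde f$ subject to $\tilde h_j\le0$, $\mathbf x+\mathbf d\in X$ and the move limits $-\omega\Delta_i^-\le d_i\le\omega\Delta_i^+$, where $\omega\in\,]0,1[$ is fixed. If $\mathbf d^k$ is its solution at $\mathbf x^k$, then MMA sets $\mathbf x^{k+1}=\mathbf x^k+\mathbf d^k$.

These are the approximations of Svanberg (1987) for $\epsilon=0$ and of Zillober (1993) for $\epsilon>0$. The function $\tilde f$ is strictly convex if $\epsilon>0$ or if no $f_i$ vanishes. For affine $g$ we have $g\le\tilde g$, so MMA preserves feasibility on linear programs.

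*Definition 2.2.* Let $0<t<1\le T$ and $\mu\ge0$. For $k\ge2$ the *oscillation rule* with *floor* $\mu$ sets

$$\Delta_i^{\pm,k}=\max\big(\gamma_i^k\Delta_i^{\pm,k-1},\ \mu\big).$$

Here $\gamma_i^k=T$ if the last two changes of $x_i$ have a positive product, and $\gamma_i^k=t$ if the product is negative. We allow any $\gamma_i^k\in[t,1]$ if exactly one of these changes is zero, and any $\gamma_i^k\in[t,T]$ if both are.

Our examples have $X=[-1,1]^n$. For $k=0,1$ we consider two initializations:

- (S) $\Delta_i^\pm=\theta_0$, with $\theta_0>0$;
- (Z) $L_i=-\theta_0$ and $U_i=\theta_0$, with $\theta_0>1$.

Svanberg uses (S). The scheme in Section 5 of Zillober (1993) is (Z) with $\theta_0=1.2$, $t=0.7$, $T=1/t$ and $\mu=0$.

*Definition 2.3.* SCP carries a multiplier estimate $\mathbf u\ge0$ and a penalty parameter $r>0$. Its merit function is

$$\Phi_r(\mathbf x,\mathbf u)=f(\mathbf x)+\frac1{2r}\sum_j\big[(u_j+rh_j(\mathbf x))_+^2-u_j^2\big],$$

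where the sum includes the bounds. Let $\mathbf d$ solve the subproblem with multipliers $\mathbf v$. The rate of decrease of $\Phi_r$ along $(\mathbf d,\mathbf v-\mathbf u)$ is

$$D_r=-\nabla f^T\mathbf d-\sum_j(u_j+rh_j)_+\nabla h_j^T\mathbf d+\sum_j\min(-h_j,\,u_j/r)\,(v_j-u_j). \tag{2}$$

The parameter $r$ is multiplied by 10 until $D_r\ge\eta\|\mathbf d\|^2/4$, where $\eta=\epsilon\min_{i,\pm}(\Delta_i^\pm)^2/(U_i-L_i)^3$. The full step to $(\mathbf x+\mathbf d,\mathbf v)$ is taken if

$$\Phi_r(\mathbf x+\mathbf d,\mathbf v)\le\Phi_r(\mathbf x,\mathbf u)-cD_r .$$

Otherwise the step is shortened. We assume $0<c<1/2$; Zillober suggests $c=0.001$.

Failures of methods without a line search have long been known. Nguyen *et al.* (1987) gave examples for CONLIN, and Zillober (1993) reported cycling of MMA on nonlinear problems which SCP solves. The later convergence theorems of Zillober (2001) and Svanberg (2002) assume that the asymptotes keep a positive minimum distance from the iterates. Svanberg (2002, 2007) uses $t=0.7$, $T=1.2$ and a floor of one per cent of the range. We know of no earlier result showing that SCP with the oscillation rule needs such a floor, or that the rule can keep the asymptotes near it on a linear program.

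False convergence by zigzagging is classical for other methods (Wolfe 1972). Leyffer (2005) showed that an interior point method can fail because its step restriction shrinks too fast. The idea of trapping a method in a geometrically contracting pattern was used by McKinnon (1998) for the Nelder–Mead method and by Xie (2026) for BFGS on nonsmooth functions. We use this idea too.

## 3 Convergence to a non-stationary point

We begin with the example. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\delta\to0$. They are uniform in the perturbations, iterations and states under consideration.

*Definition 3.1.* Let $P_1,P_2\in[1,2]$, $\delta>0$, $\beta=8(2+\epsilon)$ and $K_j=1/(8P_j\delta)$. The linear program $LP(\delta)$ has the variables $\mathbf x=(x_1,x_2,y_1,z_1,y_2,z_2)\in[-1,1]^6$ and the functions

$$f=-x_1-x_2-\sqrt\delta\,\sum_{j=1}^2\frac{y_j+z_j}2,$$

$$h_j^\pm=x_1+x_2+\beta\delta x_j+\frac{y_j+z_j}2\pm K_j(y_j-z_j),\qquad j=1,2 .$$

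We call $(y_j,z_j)$ the *pair* $j$. A *perturbation* of a problem is any problem (1) on the same box whose function values and partial derivatives differ from the given ones by at most $\delta^2$.

*Lemma 3.2.* For small $\delta$, every perturbation of $LP(\delta)$ has the following properties.

- (a) The four constraint gradients are linearly independent everywhere.
- (b) No interior point of $X$ is stationary.
- (c) The optimal value $f_{\rm opt}$ is below $-0.8$.

*Proof.* For $LP(\delta)$, the part of the constraint Jacobian which belongs to the pairs is block diagonal with singular values $1,2K_1,1,2K_2$. This gives (a). Let $\hat{\mathbf x}=(0.45,0.45,-1,-1,-1,-1)$. Everywhere in $X$, the derivative along $\hat{\mathbf x}$ is $-0.9+o(1)$ for the objective and $-0.1+o(1)$ for each constraint. This gives (b). The function values at $\hat{\mathbf x}$ have the same limits, which gives (c). ∎

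We now describe one iteration in units adapted to the asymptotes.

*Definition 3.3.* A *state* consists of two numbers $\sigma_1,\sigma_2>0$ and four numbers $s_j^\pm$. An iteration at $\mathbf x$ is in this state with *scale* $\theta>0$ if

- $h_j^\pm(\mathbf x)=-\theta\delta s_j^\pm$, and
- the distances $\Delta^\pm$ equal $\theta$ for $x_1,x_2$ and $\theta\sigma_j$ for $y_j,z_j$, each up to a factor in $[1-\sqrt\delta,1+\sqrt\delta]$.

Put $p_j=P_j\sigma_j$ and $s_j=(s_j^++s_j^-)/2$. For $\{a,b\}=\{1,2\}$ the state has *type* $a$ if $s_a+p_a<s_b+p_b$. In this case let

$$w=s_a+p_a,\qquad \xi=s_b-w>-p_b,\qquad \zeta=2\sqrt{p_b}\,\big(\sqrt{p_b+\xi}-\sqrt{p_b}\big).$$

Note that $\zeta$ has the sign of $\xi$. We also need the function

$$G(p,\xi)=\big(\sqrt{p+\xi}-\sqrt p\big)^2 .$$

It vanishes only at $\xi=0$, increases with $|\xi|$ on either side, and is at most $\xi^2/(4p)$ for $\xi\ge0$.

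*Lemma 3.4.* Consider iterations on perturbations of $LP(\delta)$ with $\|\mathbf x\|_\infty\le1/2$, scale $\theta\le\theta_0$, and state in a fixed compact set of states of type $a$. For small $\delta$ the subproblem has a unique solution and unique multipliers, and no bound or move limit is active. Up to errors $o(1)$:

- (a) the components of $\mathbf d/(\theta\delta)$ are $w/2-2$ for $x_a$, $w/2+2$ for $x_b$, $-2p_a$ for $y_a,z_a$, and $\zeta$ for $y_b,z_b$;
- (b) $v_a^\pm=1/2$ and $v_b^\pm=0$;
- (c) in units of $\theta\delta$, the objective decreases by $w$, and the slacks at $\mathbf x+\mathbf d$ are $p_a$ for $h_a^\pm$ and $G(p_b,\xi)$ for $h_b^\pm$.

*Proof.* By compactness it suffices to consider a sequence $\delta\to0$ along which the states converge. We look for a Kuhn–Tucker point with all four constraints active, of the form

$$d_{x_j}=\theta\delta e_j,\qquad d_{y_j}=\theta\delta\Big(\zeta_j+\frac{\tau_j}{2K_j}\Big),\qquad d_{z_j}=\theta\delta\Big(\zeta_j-\frac{\tau_j}{2K_j}\Big),\qquad v_j^\pm=\kappa_jm_j^\pm ,$$

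where $\kappa_a=1$ and $\kappa_b=\sqrt\delta$. Put $m_j=m_j^++m_j^-$ and $v_j=\kappa_jm_j$.

Let the ten unknowns $e_j,\zeta_j,\tau_j,m_j^\pm$ range over a bounded set. For a variable with nominal distance $\Delta$, both forms of $q_i$ satisfy $q_i(d)=(1+o(1))\,d^2/\Delta$ and $q_i'(d)=(1+o(1))\,2d/\Delta$. Hence

$$\frac{\tilde h_j^\pm}{\theta\delta}=-s_j^\pm+e_1+e_2+\zeta_j\pm\tau_j+\frac{\zeta_j^2}{4p_j}+o(1).$$

The Lagrangian $\mathcal L$ of the subproblem satisfies

$$\partial_{x_j}\mathcal L=-1+v_1+v_2+\beta\delta v_j+2\delta e_j(1+\epsilon+v_1+v_2)+o(\delta),$$

$$\partial_{y_j}\mathcal L=-\frac{\sqrt\delta}2+\kappa_j\Big[\frac{m_j}2+K_j(m_j^+-m_j^-)+\frac{m_j\zeta_j}{4p_j}+o(1)\Big]+O(\delta).$$

The formula for $\partial_{z_j}\mathcal L$ is the same with $-K_j$ in place of $K_j$.

Replace the six derivatives by the equivalent combinations

$$\partial_{x_a}\mathcal L,\qquad \frac{\partial_{x_a}\mathcal L-\partial_{x_b}\mathcal L}{\delta},\qquad \frac{\partial_{y_j}\mathcal L-\partial_{z_j}\mathcal L}{2K_j\kappa_j},\qquad \frac{\partial_{y_j}\mathcal L+\partial_{z_j}\mathcal L}{\kappa_j}.$$

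Together with the scaled constraints they form a continuous map $F_\delta$ into $\mathbb R^{10}$. It converges uniformly on bounded sets to a smooth map $F_0$, whose zeros are given by

$$\begin{aligned}
&e_1+e_2+\zeta_j\pm\tau_j+\zeta_j^2/(4p_j)=s_j^\pm,\qquad m_j^+=m_j^-\qquad(j=1,2),\\
&m_a=1,\qquad \beta m_a=2(1+\epsilon+m_a)(e_b-e_a),\\
&m_a\big(1+\zeta_a/(2p_a)\big)=0,\qquad m_b\big(1+\zeta_b/(2p_b)\big)=1 .
\end{aligned}\tag{3}$$

We solve (3) in the following order:

$$m_a=1,\qquad m_j^+-m_j^-=0,\qquad e_b-e_a=4,\qquad \tau_j=(s_j^+-s_j^-)/2,$$

$$\zeta_a=-2p_a,\qquad e_1+e_2=w,\qquad \zeta_b=\zeta,\qquad m_b=(1+\xi/p_b)^{-1/2}.$$

After taking sums and differences of the constraint equations, the system is triangular in this order. Its diagonal derivatives are non-zero, since $1+\zeta/(2p_b)=\sqrt{1+\xi/p_b}>0$. So the Jacobian $J$ of $F_0$ at this zero is invertible.

Every sufficiently small closed ball around the zero is therefore mapped into itself by $\mathrm{id}-J^{-1}F_\delta$ once $\delta$ is small. By Brouwer's theorem, $F_\delta$ has zeros converging to that of $F_0$. They have positive multipliers and $\mathbf d=O(\theta\delta)$, so bounds and move limits are inactive. Thus we have a Kuhn–Tucker point, and it is the only solution by strict convexity.

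For the uniqueness of the multipliers suppose $\sum\alpha_j^\pm\nabla\tilde h_j^\pm=0$ at the solution, with $\|\alpha\|=1$. The difference of the components $y_j$ and $z_j$ gives $\alpha_j^+-\alpha_j^-=o(1)$. The sum of the components $y_b$ and $z_b$ gives $\alpha_b^++\alpha_b^-=o(1)$. The component $x_1$ then gives $\alpha_a^++\alpha_a^-=o(1)$, a contradiction.

Finally, the true slacks at $\mathbf x+\mathbf d$, divided by $\theta\delta$, are $s_j^\pm-(w+\zeta_j\pm\tau_j)+o(1)$. By (3) this equals $\zeta_j^2/(4p_j)+o(1)$. The decrease of $f$ follows from (a), which completes (c). ∎

If $0<w<4$ and $\xi>0$ on the compact set, then all variables with index $a$ decrease and all variables with index $b$ increase. Next we show that SCP accepts such a step when it follows a step of the other type.

*Lemma 3.5.* In the situation of Lemma 3.4 let $\xi>0$ on the compact set, let $\mathbf x$ be strictly feasible, and let $s_b^+-s_b^-=o(1)$. Suppose that $u_b^\pm=1/2+o(1)$, that $u_a^\pm=o(1)$, and that the multiplier estimates of the bounds vanish. Then, for small $\delta$ and any current value $r>0$, the penalty update terminates and SCP takes the full step.

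*Proof.* Put $R=2r\theta\delta$ and $\bar D=D_r/(\theta\delta)$. We have $s_b>w\ge p_a>0$ and $\zeta>0$. Inserting Lemma 3.4 into (2) gives, uniformly in $R>0$,

$$\bar D=w-(1-Rs_b)_+(w+\zeta)-\min(s_b,1/R)+E+o(1),$$

where

$$0\le E=\frac12\sum_\pm\min\big(s_a^\pm,\,2u_a^\pm/R\big)\le\min\big(s_a,\,o(1)/R\big).$$

In the same units, the threshold $\eta\|\mathbf d\|^2/4$ is non-negative and $O(\delta)$.

First let $Rs_b\le1$. Then $\bar D\le Rs_bw-s_b+E+o(1)$. If $Rs_bw\le p_a$, we use $E\le s_a$. Otherwise $R$ is bounded away from zero, so $E=o(1)$. In both cases $\bar D\le w-s_b+o(1)=-\xi+o(1)<0$, and $r$ is increased.

Now let $Rs_b>1$. Then $\bar D=w-1/R+o(1)$. Hence the update terminates, and at termination $1/R\le w+o(1)$ and $\bar D\le w+o(1)$.

We always have $\Phi_r(\mathbf x,\mathbf u)\ge f(\mathbf x)-\|\mathbf u\|^2/(2r)$. The point $\mathbf x+\mathbf d$ is feasible by Lemma 3.4(c), so $\Phi_r(\mathbf x+\mathbf d,\mathbf v)\le f(\mathbf x+\mathbf d)$. Since $\|\mathbf u\|^2=1/2+o(1)$,

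$$\frac{\Phi_r(\mathbf x,\mathbf u)-\Phi_r(\mathbf x+\mathbf d,\mathbf v)}{\theta\delta}\ \ge\ w-\frac1{2R}+o(1)\ \ge\ \frac w2+o(1).$$

As $c<1/2$, this exceeds $c\bar D$ for small $\delta$. ∎

These lemmas lead to the main result.

*Theorem 3.6.* Let $0.3\le t<1$ and $\mu=0$. Fix any $T\ge1$, $\omega\in\,]0,1[$, $\epsilon\ge0$, $c\in\,]0,1/2[$ and an initialization (S) or (Z). Then $P_1,P_2$ can be chosen as follows. For all small $\delta$ there is a non-empty open set of starting points such that, on every perturbation of $LP(\delta)$:

1. MMA and SCP (with $\mathbf u^0=0$ and any initial $r>0$) produce the same infinite sequence $(\mathbf x^k)$.
2. All iterates are strictly feasible, $f(\mathbf x^k)$ decreases strictly, and every variable changes direction in every iteration.
3. The sequence converges to a non-stationary point $\mathbf x^*$ in the interior of $X$, at which the constraint gradients are linearly independent.
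4. $f(\mathbf x^0)-f(\mathbf x^*)=O(\delta)$, although $f(\mathbf x^0)-f_{\rm opt}>0.7$.

*Proof.* The inequality $G(1,1/t-1)/t<1/t-1$ is equivalent to $t^{1/2}+t+t^{3/2}>1$, which holds for $t\ge0.3$. Fix $\bar s$ strictly between its two sides.

Put $P_1=1+\nu$ and $P_2=1$. Let $C_a$ be the compact set of states with

$$\sigma_1=\sigma_2=1,\qquad 0\le s_a^\pm\le\bar s,\qquad |s_b^\pm-P_b/t|\le\nu .$$

Choose $\nu\in\,]0,0.1]$ so small that $\nu^2<t\bar s$ and that on $C_1$ and $C_2$

$$\xi>0,\qquad G(P_b,\xi)<t\bar s,\qquad 0<w<4. \tag{4}$$

This is possible because (4) holds for $\nu=0$, by the choice of $\bar s$.

We start at distance less than $\delta^3$ from the point

$$x_1=x_2=0,\qquad y_1=z_1=-\theta_0\delta\nu,\qquad y_2=z_2=-\theta_0\delta(1+3\nu).$$

Consider MMA first. Iteration 0 has scale $\theta_0$ and, up to $o(1)$, slacks $s_1^\pm=\nu$ and $s_2^\pm=1+3\nu$. This state has type 1, with $w=1+2\nu$ and $\xi=\nu$.

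By Lemma 3.4, $\mathbf x^1=O(\delta)$, so iteration 1 has scale $\theta_0$ under either initialization. Up to $o(1)$ its slacks are $s_1^\pm=1+\nu$ and $s_2^\pm=G(1,\nu)\le\nu^2/4$. This state has type 2, with $0<\xi<\nu$ and $0<w<4$.

Every variable therefore moves in opposite directions in the first two steps, and iteration 2 has scale $t\theta_0$. Its slacks satisfy $0<s_1^\pm\le\nu^2/(4t)+o(1)$ and $s_2^\pm=1/t+o(1)$. So its state lies in $C_1$.

Now suppose that iteration $k\ge2$ has scale $t^{k-1}\theta_0$ and a state in $C_a$, and that the preceding step increased the variables with index $a$ and decreased the others. By (4) and Lemma 3.4 all variables turn round, so all distances are multiplied by $t$. In the new scale the slacks are

$$s_a^\pm=P_a/t+o(1),\qquad s_b^\pm=G(P_b,\xi)/t+o(1).$$

By (4) and compactness they are positive and define a state in $C_b$, for all $\delta$ below a threshold which is independent of $k$. The steps are $O(t^k\delta)$, so $\mathbf x^k=O(\delta)$ uniformly in $k$, and Lemma 3.4 remains applicable. This completes the induction.

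Assertion 2 follows, as does convergence to a point $\mathbf x^*=O(\delta)$. Lemma 3.2 gives assertions 3 and 4.

It remains to consider SCP. In iteration 0 we have $\Phi_r(\mathbf x^0,0)=f(\mathbf x^0)$ and $D_r=\theta_0\delta(w+o(1))$. The merit function decreases by at least $\theta_0\delta(w+o(1))$, so the full step is accepted. In each later iteration, Lemma 3.4(b,c) for the preceding step supplies the hypotheses of Lemma 3.5. This proves assertion 1. ∎

**Remarks**

- The theorem covers SCP with exactly the asymptote scheme of Zillober (1993). It does not contradict his theorems, which assume a continuous strategy. Here the distances tend to zero, so the asymptotes have no admissible limit at $\mathbf x^*$.
- The factor $T$ is never applied. Faster expansion therefore does not help.
- Adding $\delta^3\|\mathbf x\|^2$ to all functions is a perturbation for small $\delta$. So the failure also occurs with strongly convex data.

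## 4 A lower bound for the distances

A floor $\mu>0$ ends the contraction. One might hope that the asymptotes then move out again, so that a small floor costs only $O(\log(1/\mu))$ iterations. For the customary factors this is false.

In this section $t=0.7$, $T=1.2$, $P_1=1.25$ and $P_2=1$. We apply MMA with (S) to the unperturbed $LP(\delta)$, starting from

$$x_1=x_2=0,\qquad y_1=z_1=-0.01\,\theta_0\delta,\qquad y_2=z_2=-1.27\,\theta_0\delta. \tag{5}$$

All iterates are feasible. The problem and the starting point are invariant under the exchange of $y_j$ and $z_j$, and the subproblems have unique solutions. Hence the two variables of a pair always move identically, and $s_j^+=s_j^-$.

Each row of the following table defines a compact set of states. The slack $s_a$ lies between 0 and the given bound, and $s_b$ lies within $10^{-4}$ of the given value or interval. The columns for $\xi$ and $G$ follow from Definition 3.3 and are rounded outwards. The arrows show how the pairs move for small $\delta$, by Lemma 3.4.

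| Row | Type $a$ | $p_1$ | $p_2$ | $s_a\le$ | $s_b$ | $\xi$ | $G(p_b,\xi)<$ | Pair 1 | Pair 2 |
|---|---|---|---|---|---|---|---|---|---|
| 1 | 2 | 1.25 | 1 | 0.011 | [1.25, 1.786] | [0.238, 0.787] | 0.096 | ↑ | ↓ |
| 2 | 1 | 1.25 | 1 | 0.096 | 1 | [−0.347, −0.249] | 0.037 | ↓ | ↓ |
| 3 | 2 | 1.25 | 1.2 | 0.037 | 1.25 | [0.012, 0.051] | 0.001 | ↑ | ↓ |
| 4 | 1 | 1.25 | 1.44 | 0.001 | 1.2 | [−0.052, −0.049] | 0.001 | ↓ | ↓ |
| 5 | 2 | 1.25 | 1.728 | 0.001 | 1.25 | [−0.480, −0.477] | 0.058 | ↓ | ↓ |
| 6 | 1 | 1.5 | 2.0736 | 0.058 | 1.728 | [0.169, 0.229] | 0.007 | ↓ | ↑ |
| 7 | 2 | 1.8 | 1.45152 | 0.007 | 1.5 | [0.041, 0.049] | 0.001 | ↑ | ↓ |
| 8 | 1 | 1.26 | 1.016064 | 0.001 | 1.45152 | [0.190, 0.192] | 0.011 | ↓ | ↑ |

*Lemma 4.1.* Let $\delta$ be small and $0<\mu\le\theta_0$. Suppose that an iteration has scale $\mu$, exactly the nominal distances, and a state in some row. Suppose also that the preceding step had the type and the arrows of the cyclically preceding row; before row 1, pair 2 may instead have been at rest. Then MMA runs cyclically through the table, with scale $\mu$, as long as $\|\mathbf x^k\|_\infty\le1/2$.

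*Proof.* The types alternate and $0<w<4$ in every row. So $x_1$ and $x_2$ turn round in every step, and their distances remain $\mu$.

The rule replaces $p_j$ by $1.2\,p_j$ if the arrows of pair $j$ in the current and the preceding row agree, and by $\max(0.7\,p_j,P_j)$ otherwise. This reproduces the entries of the next row. A rest of pair 2 before row 1 gives a factor at most 1, with the same result.

By Lemma 3.4(c), the slack $s_b$ of the next row is the current $p_a+o(1)$. The slack $s_a$ of the next row is the current $G(p_b,\xi)+o(1)$, and it is non-negative by feasibility. Both lie in the required ranges. ∎

*Theorem 4.2.* Let $t=0.7$ and $T=1.2$, and fix $\omega$, $\epsilon$ and the initialization (S). There are $\delta>0$ and $C<\infty$ with the following property. For every floor $\mu\in\,]0,\theta_0[$, the number $N(\mu)$ of iterations which MMA needs on $LP(\delta)$ to halve the gap $f-f_{\rm opt}$, starting from (5), satisfies

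$$1/\mu\le N(\mu)\le C/\mu .$$

Once the floor is reached, all distances stay below $2.08\,\mu$ until the iterates leave $[-1/8,1/8]^6$.

*Proof.* We follow the iterates while they lie in $[-1/8,1/8]^6$. Only finitely many compact sets of states will occur, none of which depends on $\mu$. So one small $\delta$ serves for all $\mu$.

Iteration 0 has type 1 and $\xi=0.01$. Hence iteration 1 is in row 1, and all variables turn round in it.

Suppose that an iteration with scale larger than $\mu$ is in row 1 and that all variables turn round in it. The scale is then multiplied by some $t'\in[0.7,1[$. The next state has type 1, with

$$p_1=1.25,\qquad p_2=1,\qquad 0\le s_1\le0.096/t',\qquad s_2=1/t'+o(1). \tag{6}$$

Thus $-0.347\le\xi\le0.179$ and $0<w<4$.

If the new scale is still larger than $\mu$, then $t'=0.7$ and $\xi\ge0.04$, so all variables turn round again. Since $G(1,0.179)/0.7<0.011$ and $1.25/0.7<1.786$, the following iteration is again in row 1. The states therefore alternate between row 1 and (6) until the scale equals $\mu$.

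If this first happens in row 1, Lemma 4.1 applies at once. If it first happens in a state (6), there are two cases.

- Pair 2 moves up or rests. Then $\xi\ge-o(1)$, the new slack $s_2$ is below $0.011$, and all distances remain $\mu$. Lemma 4.1 applies from row 1.
- Pair 2 moves down. Then its distances grow by the factor 1.2, and the new slack $s_2$ is below $0.037$. Lemma 4.1 applies from row 3.

This proves the bound on the distances. Summing the step lengths gives $\|\mathbf x^k\|_\infty\le C_0\delta(1+k\mu)$ up to and including the first iterate outside the small cube, with $C_0$ independent of $\delta$ and $\mu$. For $\delta\le1/(16C_0)$ that iterate has $k\ge1/\mu$. Inside the cube $f>-0.3$, whereas $f(\mathbf x^0)=O(\delta)$ and $f_{\rm opt}<-0.8$. Hence $N(\mu)\ge1/\mu$.

For the upper bound fix $\delta$ and let $g_0$ be the initial gap. Choose a strictly feasible $\hat{\mathbf x}$ with gap at most $g_0/4$. While the gap at $\mathbf x^k$ exceeds $g_0/2$, consider $\mathbf d=\alpha\mu(\hat{\mathbf x}-\mathbf x^k)$ with $0<\alpha\le\min(\omega/4,1/\theta_0)$. All distances are at least $\mu$, so $\mathbf d$ respects the bounds and move limits, and $q_i(d_i)\le8\alpha^2\mu$. Consequently

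$$\tilde h_j^\pm(\mathbf x^k+\mathbf d)\le\alpha\mu\,h_j^\pm(\hat{\mathbf x})+C_1\alpha^2\mu,\qquad \tilde f(\mathbf x^k+\mathbf d)\le f(\mathbf x^k)-\alpha\mu g_0/4+C_1\alpha^2\mu ,$$

with $C_1$ independent of $k$ and $\mu$. For a small fixed $\alpha$ this step is feasible for the subproblem and decreases $\tilde f$ by at least $\alpha\mu g_0/8$. Since $f\le\tilde f$, the MMA step decreases $f$ at least as much. Hence $N(\mu)\le C/\mu$. ∎

## 5 Linear programs with one and two constraints

### 5.1 Two constraints

The pairs in $LP(\delta)$ allow a short step to leave a large slack. A single variable does the same if it moves close to its asymptote.

*Theorem 5.1.* Let $t=0.7$, $\omega=0.9$, $\mu=0$, $T\ge1$ and $\epsilon\ge0$, and use (S) with $\theta_0\le0.4$. Put $P_1=1.9$ and $P_2=1.7$, and consider on $[-1,1]^4$ the linear program

$$\min\ -\delta^{-2}\big[x_1+x_2+\delta^{3/2}(y_1+y_2)\big]\quad\text{s.t.}\quad x_1+x_2+16\delta x_j+\delta P_jy_j\le0,\quad j=1,2 .$$

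For small $\delta$ there is a non-empty open set of strictly feasible starting points from which MMA converges to a non-stationary point on every perturbation of this problem.

*Proof.* We multiply the objective by $\delta^2$ and replace $\epsilon$ by $\epsilon\delta^2$, which does not change the iterates. We ignore the box at first and check afterwards that it is inactive.

Let all distances equal $\theta$, and let $h_j(\mathbf x)=-\theta\delta s_j$. We look for a Kuhn–Tucker point with both constraints active and

$$d_{x_j}=\theta\delta e_j,\qquad d_{y_a}=-0.9\,\theta,\qquad d_{y_b}=\theta\zeta,\qquad v_a=m_a,\qquad v_b=\sqrt\delta\,m_b .$$

Scale the constraints and the equations for $x_1,x_2$ as in Lemma 3.4, and divide $\partial_{y_b}\mathcal L$ by $\delta^{3/2}$. On bounded sets with $|\zeta|\le1/2$, the five equations converge uniformly to

$$m_a=1,\qquad 16m_a=2(1+m_a)(e_b-e_a),\qquad e_1+e_2-\frac{9P_a}{19}=s_a,$$

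$$e_1+e_2+\frac{P_b\zeta}{1-\zeta}=s_b,\qquad \frac{m_bP_b}{(1-\zeta)^2}=\frac1{(1+\zeta)^2}.$$

Put $w=s_a+9P_a/19$ and $\xi=s_b-w$, and suppose $0<\xi\le0.36$. This triangular system has the regular solution

$$e_a=w/2-2,\qquad e_b=w/2+2,\qquad \zeta=\xi/(P_b+\xi)\in\,]0,0.18[,$$

with $m_a=1$ and $m_b>0$. As in Lemma 3.4, the exact equations have a solution which differs from it by $o(1)$, uniformly on compact sets of such slacks. There $\partial_{y_a}\mathcal L=\delta\,(P_a/1.9^2+o(1))>0$, so the lower move limit of $y_a$ has a positive multiplier. We have thus found the unique solution of the subproblem.

For $0<w<4$, the variables with index $a$ decrease and the others increase. Up to $o(1)$, the new slacks in units of $\theta\delta$ are

$$81P_a/190\quad\text{for }h_a,\qquad \xi^2/(P_b+\xi)\quad\text{for }h_b. \tag{7}$$

We start at distance less than $\delta^2$ from $x_1=x_2=0$, $y_j=-\theta_0s_j/P_j$, where $(s_1,s_2)=(0.01,0.92)$. Iteration 0 has $a=1$ and $\xi=0.01+o(1)$. By (7), iteration 1 has $a=2$ and $0.004<\xi<0.005$. All variables turn round, and the slacks of iteration 2 lie in the first of the sets

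$$\begin{aligned}
a=1:&\quad 0\le s_1\le0.1,\quad 1.03\le s_2\le1.04,&&\text{where }0.03\le\xi\le0.14,\\
a=2:&\quad 0\le s_2\le0.02,\quad 1.15\le s_1\le1.16,&&\text{where }0.32\le\xi\le0.36 .
\end{aligned}$$

After division by $0.7$, formula (7) sends the first set to $s_1=1.157\ldots$, $0<s_2<0.016$. It sends the second set to $s_2=1.035\ldots$, $0<s_1<0.082$. For small $\delta$ the slacks therefore alternate between the two sets. All variables turn round in every step, and iteration $k\ge1$ has $\theta=0.7^{k-1}\theta_0$. In particular the sequence converges.

The downward steps of $y_1$ add up to $0.9\,\theta_0(1+0.7/0.51)<2.14\,\theta_0$, and those of $y_2$ to $0.9\,\theta_0/0.51<1.77\,\theta_0$. The upward steps of either add up to less than $\theta_0$. Including the starting values, $|y_j^k|\le2.4\,\theta_0\le0.96$, while $x_j^k=O(\delta)$. So the box is never active, and the limit is an interior point of it.

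Along $(\delta,\delta,-2,-2)$ the rescaled objective has derivative $\delta(-2+o(1))$, and $h_j$ has derivative $\delta(2-2P_j+o(1))$. All three are negative, so no interior point is stationary. ∎

### 5.2 One constraint

With one constraint, failure on a linear program is impossible for every choice of the factors.

*Theorem 5.2.* Let (1) be a linear program with one constraint $h$, and let $h$ be negative somewhere in $X$. Assume that $\epsilon>0$ or that no coefficient of $f$ vanishes. Then MMA with the oscillation rule converges to an optimal solution from every feasible starting point. This holds for all $0<t<1\le T$, $\mu\ge0$, $\omega\in\,]0,1[$ and all positive initial distances.

*Proof.* After reversing axes, the coefficients $h_i$ of $h$ are non-negative. The argument does not depend on which form of $q_i$ is attached to a zero coefficient.

All iterates are feasible. A short step towards a strictly feasible point shows that each subproblem has a Slater point, and hence a multiplier $v^k\ge0$. The component $d_i^k$ minimizes, over its bounds and move limits, a strictly convex function with derivative $c_i^k=f_i+v^kh_i$ at zero. So $x_i$ moves in the direction of $-c_i^k$, unless it is at the corresponding bound.

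We shall use the following fact and its mirror image for lower bounds.

(∗) *If $v^kh_i$ is bounded, $c_i^k<0$ for all large $k$, and $c_i^k\not\to0$, then $x_i$ eventually stays at its upper bound.*

Otherwise $x_i$ moves up in every late iteration without reaching the bound. Its distances then no longer decrease, so they are at least some $\Delta>0$. For $|d|\le\Delta/2$, the derivative of the function above differs from $c_i^k$ by at most a constant times $|d|/\Delta$. Since $c_i^k\not\to0$, infinitely many steps exceed a fixed positive length. This is impossible in a box, which proves (∗).

The variables with $h_i=0$ decouple from the rest. They stay put if $f_i=0$, and otherwise reach their optimal bound by (∗). So we may assume that all $h_i>0$. Put $\rho_i=-f_i/h_i$, so that $c_i^k=h_i(v^k-\rho_i)$.

If some $\mathbf d^k=0$, then $\mathbf x^k$ is optimal and the sequence remains there. Suppose that this never happens. If $v^k>0$, complementarity gives

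$$0=h(\mathbf x^k)+\sum_i\frac{h_id_i^k}{1-d_i^k/\Delta_i^{+,k}}. \tag{8}$$

Hence some variable moves up, and this variable has $\rho_i>v^k$. In particular $V=\limsup v^k$ is finite. By (∗), the variables with $\rho_i>V$ eventually stay at their upper bounds.

We claim that $v^k\to V$. This is clear for $V=0$. Let $V>0$. In a late iteration with $v^k>0$, a variable which moves up has $v^k<\rho_i\le V$. Thus $v^k<V$ for all large $k$, and some variable with $\rho_i=V$ moves up infinitely often. Applying (∗) to this variable proves the claim.

By the mirror image of (∗), the variables with $\rho_i<V$ eventually stay at their lower bounds. Those with $\rho_i=V$ are eventually monotone. So $\mathbf x^k$ converges to a feasible point $\mathbf x^*$. If $V>0$, then (8) gives $|h(\mathbf x^k)|\le\sum_ih_i|d_i^k|/(1-\omega)\to0$. In either case $\mathbf x^*$ satisfies the Kuhn–Tucker conditions with multiplier $V$. ∎

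## 6 Conclusion

In a constrained problem, a change of direction need not indicate overshooting. It can come from alternating multipliers, and contracting the asymptotes can sustain this alternation. The line search of SCP does not prevent it, so some hypothesis on the asymptotes is indispensable in its convergence theory. A floor prevents the collapse, but with the factors 0.7 and 1.2 the number of iterations can be inversely proportional to it.

Our examples are badly scaled, and we make no claim about how often the effect occurs in structural design. We have not treated $t<0.3$, the additional curvature terms in the approximations of Svanberg (2002, 2007), or nonlinear problems with one constraint. The last case deserves attention, because it includes compliance minimization under a volume bound.
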